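\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.54cm]{geometry}
\usepackage{enumitem}
\usepackage[square,numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bm}{\boldsymbol}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bg}{\bm\gamma}
\newcommand{\bxi}{\bm\xi}
\newcommand{\xit}{\tilde{\bm\xi}}
\newcommand{\gammat}{\tilde{\bm\gamma}}

\title{Minimax Bounds for Convex Contextual Stochastic Optimization\\ under Convex Regression Models}
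\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which assumptions on the conditional expected cost reduce the sample complexity of contextual stochastic optimization. The loss is bounded, convex and Lipschitz, the covariate distribution is known, and a $d$-dimensional decision is sought at one context in $\RR^p$. As a function of the context, the cost may lie in any closed convex symmetric class of bounded functions that contains the constant one. We show that a one-sided modulus of continuity of this class determines the minimax expected suboptimality up to universal constants when $d$ is unrestricted, and bounds it for finite $d$. Three consequences follow. First, if the class spans a dense set of continuous functions on a compact domain and $d$ is unrestricted, then a regularized Nadaraya-Watson approximation with a nonnegative kernel is within a factor $40$ of minimax. Second, for uniform covariates on a cube, costs with Lipschitz interactions of fixed order need a sample size that is polynomial in $p$ and independent of $d$, but any nonzero Lipschitz misspecification restores the rate $n^{-1/(p+2)}$ once $d$ is large. Third, for analytic costs at an interior point of the cube, the sample complexity is of exact order $\epsilon^{-2}\min\{\log(d/\epsilon),\epsilon^{-1/2}\}^p$ for every $d$.
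\end{abstract}

\section{Introduction}
A decision maker who observes side information before acting can tailor the decision to it~\cite{sadana}. Having observed a context $\bg_0$, the decision maker would like to solve
\begin{equation}\label{eq:problem}
\min_{\bx\in\cX}\;\left\{F(\bx,\bg_0)\coloneqq\EE[\ell(\bx,\xit)\,|\,\gammat=\bg_0]\right\},
\end{equation}
where $\bx\in\RR^d$ is the decision, $\xit\in\RR^q$ collects the uncertain parameters, and $\gammat\in\RR^p$ collects the covariates. The conditional distribution must be learned from independent observations $\{(\bxi^i,\bg^i)\}_{i=1}^n$. Kernel methods choose a weight function $w\ge0$ and solve
\begin{equation}\tag{$\mathcal{NW}_\lambda$}\label{eq:nw}
\min_{\bx\in\cX}\;\frac1n\sum_{i=1}^n w(\bg^i)\,\ell(\bx,\bxi^i)+\lambda\|\bx\|^2 .
\end{equation}
For $\lambda=0$, the objective is a multiple of the Nadaraya-Watson estimate of $F(\bx,\bg_0)$.

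Wang, Hanasusanto and Ho~\cite{whh} show that a spherical kernel yields an $\epsilon$-optimal decision from $\tilde O(d\,\epsilon^{-p-2})$ observations when $F$ is Lipschitz in the context. They ask which distributional settings allow a better sample complexity. Each of the two factors in their bound has a known remedy. In problems without covariates, convexity of the loss removes the factor $d$. In regression, structure such as additivity or smoothness lowers the exponent of $\epsilon$. However, the estimators that exploit such structure generally use negative weights, which destroy convexity. This paper determines how far the two remedies can be combined, by any method and under any convex symmetric model for the dependence of the cost on the context.

\subsection{Related Work}
Weighted sample-average approximations of~\eqref{eq:problem} go back to Hannah et al.~\cite{hannah} and Bertsimas and Kallus~\cite{bk}. Faster rates have been obtained from regression residuals~\cite{kannan} and from reproducing kernel Hilbert spaces~\cite{koduri}. The closest work to ours is that of Hong, Huang and Li~\cite{hhl}. For scalar decisions, they bound from below the average regret of rules that minimize a nonnegatively weighted empirical cost, however smooth the cost is. They also show that kernel ridge regression, whose weights are signed, does benefit from smoothness. Their lower bound concerns one family of rules. Ours apply to all rules, and they show when the advantage of signed weights disappears.

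For estimating a linear functional over a convex class, Donoho and Liu~\cite{dl} and Donoho~\cite{donoho} characterize the minimax risk by a modulus of continuity and show that affine estimators are nearly optimal. Our main theorem is a counterpart of their result for decisions, and we follow them in obtaining the weights by duality. The modulus is different, however, and its lower bound does not come from a two-point test. The benefit of additive structure in regression is due to Stone~\cite{stone}.

Finally, our upper bounds use the standard analyses of stochastic approximation~\cite{njls} and of regularized empirical minimization~\cite{be,ssss}. Our hard instances use maxima over random sets of nearly orthogonal vectors. Feldman~\cite{feldman}, building on~\cite{ssss}, introduced these functions to defeat empirical minimization on problems that other methods solve. We plant a vector in the random set in order to hide it from every method. Risteski and Li~\cite{rl} show that the dimension amplifies small errors in the values of a convex function when the number of queries is limited. Our lower bounds place no limit on queries or computation.

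\subsection{Contribution}
All results concern convex Lipschitz losses, a known covariate distribution, and the expected suboptimality at a fixed context.
\begin{enumerate}
\item For every convex symmetric model and every covariate distribution, we bound the minimax suboptimality from above and below by a one-sided modulus of continuity (Theorem~\ref{thm:main}). The bounds agree up to universal constants when $d$ is unrestricted. For finite $d$, they agree after $d$ is replaced by a polynomial in $d$ and $n$.
\item For uniform covariates on a cube, we show that low-order interaction models remove both the dependence on $d$ and the exponential dependence on $p$. Under any nonzero Lipschitz misspecification, no rule removes both (Corollary~\ref{cor:additive}).
\item For every model that spans a dense set of continuous functions on a compact domain, we prove that~\eqref{eq:nw} with the best nonnegative kernel is minimax optimal up to a factor $40$ when $d$ is unrestricted (Theorem~\ref{thm:nw}).
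\item For uniform covariates on a cube, we find the exact order of the minimax suboptimality for analytic costs, for all $n$ and $d$ (Theorem~\ref{thm:analytic}). For costs with $s$ derivatives and losses with Lipschitz constant $\epsilon^{-s/4}$, we find the sample complexity at the center of the cube for all $d$, up to a factor $O(\epsilon^{-3s/2})$ (Theorem~\ref{thm:holder}).
\end{enumerate}

\noindent\textbf{Notation and terminology} Vectors are set in bold, $[n]=\{1,\dots,n\}$, and $t_\pm=\max\{\pm t,0\}$. The Euclidean norm is $\|\cdot\|$. The covariates have distribution $\mu$ on a Borel set $\Gamma\subseteq\RR^p$ that contains $\bg_0$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Inequalities between functions hold at every point of $\Gamma$. Throughout, $\delta=n^{-1/2}$.

\section{Finite Sample Minimax Bounds}\label{sec:main}
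A \emph{model} is a set $\cF$ of Borel functions from $\Gamma$ to $[-1,1]$ that is convex, symmetric about zero, closed under uniform limits, and contains the constant $1$. We impose the following conditions:
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item The set $\cX$ is a nonempty closed convex subset of the unit ball of $\RR^d$.\label{as1}
\item The loss $\ell(\bx,\bxi)$ is measurable, takes values in $[-1,1]$, and is convex and $1$-Lipschitz in $\bx$.\label{as2}
\item For every $\bx\in\cX$, the function $F(\bx,\cdot)$ belongs to $\cF$.\label{as3}
\end{enumerate}
When $\cF$ is a Lipschitz class, these are normalized versions of the conditions in~\cite{whh}, with convexity added and the density condition dropped. As in that paper, \ref{as3} restricts only the expected cost and leaves the conditional distribution of $\xit$ otherwise free. The minimax suboptimality is
\[
R_{n,d}(\cF)=\sup_{\cX,\ell}\;\inf_{\hat\bx}\;\sup_{P}\;\EE\Big[F(\hat\bx,\bg_0)-\min_{\bx\in\cX}F(\bx,\bg_0)\Big].
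\]
Here $P$ ranges over the conditional distributions of $\xit$, defined at every $\bg\in\Gamma$, that satisfy~\ref{as3}. The dimension $q$ is unrestricted. The rule $\hat\bx$ may be any randomized function of the data, and it may depend on $\cX,\ell,\mu,\bg_0$ and $\cF$. Note that $R_{n,d}$ is nondecreasing in $d$. We write $R_n(\cF)=\sup_dR_{n,d}(\cF)$.

For $M\ge1$, define the \emph{one-sided modulus}
\begin{equation}\label{eq:modulus}
\omega(\delta,M)=\sup\left\{f(\bg_0)\;:\;f\in\cF,\;\;g\in M\cF,\;\;f\le g\le1,\;\;\|g\|_\mu\le\delta\right\},
\end{equation}
and let $\omega(\delta,\infty)=\sup_M\omega(\delta,M)$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every model $\cF$, distribution $\mu$ and context $\bg_0$, and for all $n,d\ge1$ and $M\ge1$,
\[
R_{n,d}(\cF)\le6\,\omega\big(n^{-1/2},d\sqrt n\big),\qquad\text{and}\qquad
R_{n,d}(\cF)\ge\tfrac1{20}\,\omega\big(n^{-1/2},M\big)\;\;\text{ if }\;d\ge2^{16}n^2M^5 .
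\]
In particular, $\frac1{20}\,\omega(n^{-1/2},\infty)\le R_n(\cF)\le6\,\omega(n^{-1/2},\infty)$.
\end{theorem}

Imposing $g=f$ in~\eqref{eq:modulus} gives the modulus of~\cite{dl} for estimating the cost of a single decision. In an optimization problem, $f$ represents the saving from replacing a current decision by a better one, and $g$ represents the initial slope of that saving along the segment between them. Convexity gives $f\le g$. When $d$ is large, the data may reveal the better decision only through $g$, which obeys the model only up to a factor $M$.

Before proving the theorem, we use it to examine a standard way of avoiding the curse of dimensionality. Let $\mathcal L$ be the set of $1$-Lipschitz functions from $[-1,1]^p$ to $[-1,1]$. For $r\in[p]$, let $\mathcal I_r$ be the convex hull of the members of $\mathcal L$ that depend on at most $r$ coordinates. To allow a misspecification of size $\eta\in[0,1]$, let $\mathcal I_{r,\eta}$ be the convex hull of $\mathcal I_r\cup\eta\mathcal L$. This is a model, since the convex hull of finitely many compact convex sets is compact.

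\begin{corollary}\label{cor:additive}
Let $\mu$ be uniform on $\Gamma=[-1,1]^p$. For every $\bg_0\in\Gamma$,
\begin{align*}
R_{n,d}(\mathcal I_{r,\eta})&\le36\sqrt r\,\big((2p)^r/n\big)^{1/(r+2)}&&\text{if }\;\eta\le1/(nd),\\
R_{n,d}(\mathcal I_{r,\eta})&\ge\tfrac1{110}\,n^{-1/(p+2)}&&\text{if }\;\eta\ge(2^{16}n^2/d)^{1/5}.
\end{align*}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
For the first bound, let $h=((2p)^r/n)^{1/(r+2)}$. We may assume $h\le1$. Let $\nu$ be uniform on a cube of side $h$ that lies in $\Gamma$ and contains $\bg_0$. Its density with respect to $\mu$ has the form $\prod_i\kappa_i(\gamma_i)=\sum_{S\subseteq[p]}\prod_{i\in S}(\kappa_i-1)$, and the summands are orthogonal. Let $w$ be the sum of those with $|S|\le r$. Then $\int g_1\,d\nu=\langle g_1,w\rangle_\mu$ for every $g_1$ in the span of $\mathcal I_r$, and
\[
\|w\|_\mu^2=\sum_{|S|\le r}(2/h-1)^{|S|}\le(2p/h)^r=h^2/\delta^2 .
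\]
Take a feasible pair $(f,g)$ in~\eqref{eq:modulus} with $M=d\sqrt n$. Since $M\eta\le\delta$, the function $f$ is uniformly within $\delta$ of $\mathcal I_r$, and $g$ is uniformly within $\delta$ of some $g_1\in M\mathcal I_r$. Using $f\le g$, $\|g_1\|_\mu\le2\delta$ and $\delta\le h$, we get
\[
f(\bg_0)\le\int f\,d\nu+\sqrt r\,h+2\delta\le\langle g_1,w\rangle_\mu+\sqrt r\,h+3\delta\le(5+\sqrt r)h .
\]
The first bound now follows from Theorem~\ref{thm:main}.

For the second bound, let $h=n^{-1/(p+2)}/e$ and $f(\bg)=\frac1{2p}\sum_i(h-|\gamma_i-\gamma_{0,i}|)$, which belongs to $\mathcal I_1$. Then $g=f_+$ belongs to $\mathcal L\subseteq\eta^{-1}\mathcal I_{r,\eta}$. It vanishes outside an $\ell_1$-ball of measure at most $(ph)^p/p!\le(eh)^p$, so $\|g\|_\mu^2\le(eh)^{p+2}=1/n$. Theorem~\ref{thm:main} with $M=1/\eta$ gives the lower bound $h/40$.
\end{proof}

For fixed $r$, an exact interaction model thus needs $O(p^r\epsilon^{-r-2})$ observations in every decision dimension. For any $\eta>0$, every rule needs at least $\min\{(110\epsilon)^{-p-2},\,2^{-8}\sqrt{d\eta^5}\}$ observations, even when $\eta$ is far smaller than $\epsilon$.

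The proof of Theorem~\ref{thm:main} rests on two propositions, each preceded by a lemma. The first lemma converts a modulus into weights.

\begin{lemma}\label{lem:dual}
Let $\mathcal S\subseteq[-1,1]\times L^2(\mu)$ be a convex set containing $(0,0)$. Let either $\mathcal W=L^2(\mu)$ and $\sigma(g)=\|g\|_\mu$, or $\mathcal W=\{w\in L^2(\mu):w\ge0\}$ and $\sigma(g)=\|g_+\|_\mu$. Define $\psi(a)=\sup\{t:(t,g)\in\mathcal S,\ \sigma(g)\le a\}$. Then there is $w\in\mathcal W$ such that
\[
t-\langle g,w\rangle_\mu\le\psi(\delta)-\delta\|w\|_\mu\qquad\forall(t,g)\in\mathcal S .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The function $\psi$ is finite, nondecreasing and concave on $[0,\infty)$, so it has a supergradient $\theta\ge0$ at $\delta$. Every $(t,g)\in\mathcal S$ then satisfies $t\le\psi(\sigma(g))\le\psi(\delta)+\theta(\sigma(g)-\delta)$. In both cases, $\theta\sigma(g)$ is the maximum of $\langle g,w\rangle_\mu$ over $\mathcal W_\theta=\{w\in\mathcal W:\|w\|_\mu\le\theta\}$. Hence
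\[
\sup_{(t,g)\in\mathcal S}\;\min_{w\in\mathcal W_\theta}\;\{t-\langle g,w\rangle_\mu\}\le\psi(\delta)-\theta\delta .
\]
The set $\mathcal W_\theta$ is convex and weakly compact, and the objective is affine and weakly continuous in each argument. By Sion's minimax theorem~\cite{sion}, we may exchange the supremum and the minimum. A minimizing $w$ has the required property.
\end{proof}

\begin{proposition}[Upper Bound]\label{prop:upper}
Suppose that $w\in L^2(\mu)$ and $\beta\in\RR$ satisfy $f(\bg_0)-\langle g,w\rangle_\mu\le\beta$ for all $f\in\cF$ and $g\in d\sqrt n\,\cF$ with $f\le g\le1$. Then $R_{n,d}(\cF)\le2\beta+\delta\|w\|_\mu+4\delta$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Volumes and gradients are taken in the affine hull of $\cX$. Let $\tilde\bz$ be uniform on $\cX$, and define
\[
\bar F(\bx,\bg)=\EE\,F\big((1-\delta)\bx+\delta\tilde\bz,\bg\big),\qquad
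\bm G(\bx,\bxi)=(1-\delta)\,\EE\,\nabla\ell\big((1-\delta)\bx+\delta\tilde\bz,\bxi\big).
\]
The gradient exists almost surely because a convex function is differentiable almost everywhere. We have $\|\bm G\|\le1$ and $|\bar F-F|\le2\delta$, and $\bar F$ is convex and $1$-Lipschitz in $\bx$. Since $F$ is Lipschitz on the compact set $\cX$, any mixture of the functions $F(\bx,\cdot)$ is a uniform limit of finite convex combinations of them, and hence belongs to $\cF$.

Let $\bx^\star$ solve~\eqref{eq:problem}. For $\bx\in\cX$ and $t\in(0,1]$, set
\[
g_t=\frac{\bar F(\bx,\cdot)-\bar F(\bx+t(\bx^\star-\bx),\cdot)}{2t}.
\]
Then $g_1\in\cF$ and $|g_t|\le1$, and convexity gives $g_1\le g_t$. We claim that $g_t\in d\sqrt n\,\cF$ for $t\le\delta$. Let $t'=t(1-\delta)/\delta\le1$. The two terms in the numerator are the averages of $F((1-\delta)\bx+\delta\bz,\cdot)$ over $\bz\in\cX$ and over $\bz\in\cX+t'(\bx^\star-\bx)$. Both sets contain $(1-t')\cX+t'\bx^\star$. The uniform distributions on them are therefore at total variation distance $\Delta\le1-(1-t')^d\le dt/\delta$. Their difference is $\Delta$ times a difference of two probability measures, so the numerator belongs to $2\Delta\cF$. This proves the claim.

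We apply the hypothesis to the pair $(g_1,g_t)$ and let $t\downarrow0$. Dominated convergence yields
\begin{equation}\label{eq:descent}
\bar F(\bx,\bg_0)-\bar F(\bx^\star,\bg_0)\le2\beta+\EE\big[w(\gammat)\,\bm G(\bx,\xit)^\top(\bx-\bx^\star)\big]\qquad\forall\bx\in\cX .
\end{equation}
If $\|w\|_\mu=0$, this already proves the proposition. Otherwise, let $\Pi$ be the projection onto $\cX$, set $\tau=\delta/\|w\|_\mu$, and define
\[
\bx^1=\Pi(\bm0),\qquad\bx^{i+1}=\Pi\big(\bx^i-\tau\,w(\bg^i)\,\bm G(\bx^i,\bxi^i)\big),\qquad\hat\bx=\frac1n\sum_{i=1}^n\bx^i .
\]
We expand $\|\bx^{i+1}-\bx^\star\|^2$, sum over $i$, and use $\|\bx^1-\bx^\star\|\le1$ to obtain
\[
\frac1n\sum_{i=1}^nw(\bg^i)\,\bm G(\bx^i,\bxi^i)^\top(\bx^i-\bx^\star)\le\frac1{2\tau n}+\frac\tau{2n}\sum_{i=1}^nw(\bg^i)^2 .
\]
The right-hand side has expectation $\delta\|w\|_\mu$, and $\bx^i$ is independent of the $i$th observation. By~\eqref{eq:descent} and Jensen's inequality, $\EE\,\bar F(\hat\bx,\bg_0)-\bar F(\bx^\star,\bg_0)\le2\beta+\delta\|w\|_\mu$. Replacing $\bar F$ by $F$ costs at most $4\delta$.
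\end{proof}

The lower bound uses the following form of the Gilbert-Varshamov construction.

\begin{lemma}\label{lem:pool}
For all integers $K,D\ge1$, there is a set $\cV$ of at least $2^D$ unit vectors in $\RR^{6K^2D}$ such that $0\le\bu^\top\bv\le1/K$ for distinct $\bu,\bv\in\cV$. Consequently,
\begin{equation}\label{eq:gram}
\sum_{\bu\in I}(\bu^\top\by)^2\le1+|I|/K\qquad\text{whenever }I\subseteq\cV\text{ and }\|\by\|\le1 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Take a maximal set of words of length $KD$ over $6K$ letters, any two of which agree in fewer than $D$ positions. The fraction of all words that agree with a given word in at least $D$ positions is at most $\binom{KD}D(6K)^{-D}\le(e/6)^D\le2^{-D}$. By maximality, the set has at least $2^D$ words. Map each word to the normalized indicator vector of its pairs (position, letter). Inequality~\eqref{eq:gram} holds because the Gram matrix of $I$ is nonnegative and has row sums at most $1+|I|/K$.
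\end{proof}

\begin{proposition}[Lower Bound]\label{prop:lower}
Let $(f,g)$ be feasible in~\eqref{eq:modulus}, and let $d\ge2^{16}n^2M^5$. Then $R_{n,d}(\cF)\ge f(\bg_0)/20$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume $f(\bg_0)>0$. The construction is based on the identity
\begin{equation}\label{eq:identity}
-f\,t_++t_-=-g\,t+(g-f)\,t_++(1-g)\,t_-\qquad\forall t\in\RR ,
\end{equation}
in which $t$ will be the component of the decision along a secret direction. The linear term on the right will rarely disclose that direction, because $\|g\|_\mu$ is small. The other two terms have nonnegative coefficients, and we will hide them among decoys.

\emph{Step 1: Masks.} Let $K$ be the smallest power of two with $K\ge\max\{32,M^2\}$, so that $K\le32M^2$ and $\log_2K\le5M$. Take $\cV$ from Lemma~\ref{lem:pool} with $D=(n+1)\log_2K$, and let $N=|\cV|\ge K^{n+1}$. A \emph{mask} of $\bv\in\cV$ is a random set $A\subseteq\cV$ that contains $\bv$ and contains each other element independently with probability $1/K$. For $\|\by\|\le1$, define
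\[
e_\pm(\bv,\by)=\EE\max_{\bu\in A}(\bu^\top\by)_\pm-(\bv^\top\by)_\pm .
\]
We claim that
\begin{equation}\label{eq:mask}
0\le e_\pm(\bv,\by)\le2/\sqrt K\qquad\text{and}\qquad e_\pm(\bv,\bv)=0 .
\end{equation}
Nonnegativity holds because $\bv\in A$. The equality holds because all inner products in $\cV$ lie in $[0,1]$. For the upper bound, let $I$ consist of $K$ elements of $\cV$ with the largest values of $(\bu^\top\by)^2$. By~\eqref{eq:gram}, these values sum to at most $2$, so every value outside $I$ is at most $2/K$. Hence
\[
\EE\max_{\bu\in A\setminus\{\bv\}}(\bu^\top\by)^2\le\frac2K+\frac1K\sum_{\bu\in I}(\bu^\top\by)^2\le\frac4K ,
\]
where an empty maximum is zero. Jensen's inequality completes the proof of~\eqref{eq:mask}.

\emph{Step 2: The instances.} Let $\cX$ consist of the vectors $\bx=n^{-1/2}(\by_1,\dots,\by_n)$ whose blocks $\by_j$ lie in the unit ball of $\RR^{6K^2D}$. Its dimension is $6nK^2D\le2^{16}n^2M^5\le d$. An instance is indexed by secrets $\bv_1,\dots,\bv_n\in\cV$. Given the context $\bg$, we draw a loss of one of four types.
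\begin{enumerate}[label=(\roman*)]
\item With probability $1/8$, draw a uniformly random set $J\subseteq[n]$ of size $k=\lceil ng(\bg)^2\rceil$. The loss is $-\frac{g(\bg)}k\sum_{j\in J}\bv_j^\top\by_j$, or zero if $k=0$.
\item With probability $(g(\bg)-f(\bg))/8$, draw independent masks $A_j$ of $\bv_j$ for $j\in[n]$. The loss is $\frac1n\sum_j\max_{\bu\in A_j}(\bu^\top\by_j)_+$.
\item With probability $(1-g(\bg))/8$, draw masks in the same way. The loss is $\frac1n\sum_j\max_{\bu\in A_j}(\bu^\top\by_j)_-$.
\item With the remaining probability, the loss is zero.
\end{enumerate}
Since $-1\le f\le g\le1$, the probabilities are valid and $k\le n$. The vector $\bxi$ encodes the type, together with $g(\bg)$, $J$ and $(\bv_j)_{j\in J}$ in case~(i), and the indicator vectors of the masks in cases~(ii) and~(iii). Thus $\ell(\bx,\bxi)$ is the same function in all instances. Each loss is a maximum of linear functions of $\bx$ whose gradients have norm at most one. In case~(i), the squared norm is $ng(\bg)^2/k$. Hence \ref{as1} and \ref{as2} hold.

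Write $t_j=\bv_j^\top\by_j$ and $e_{j\pm}=e_\pm(\bv_j,\by_j)$. By~\eqref{eq:identity},
\begin{equation}\label{eq:cost}
F(\bx,\cdot)=\frac1{8n}\sum_{j=1}^n\Big[-f\,(t_j)_++(t_j)_-+(g-f)\,e_{j+}+(1-g)\,e_{j-}\Big].
\end{equation}
This is a linear combination of $f$, $1$ and $g/M$, all of which belong to $\cF$. By~\eqref{eq:mask}, the absolute values of the coefficients sum to at most $(1+4/\sqrt K+2M/\sqrt K)/8\le1/2$. Hence \ref{as3} holds.

The choice $\by_j=\bv_j$ has cost $-f(\bg_0)/8$ at $\bg_0$, and the last three terms in~\eqref{eq:cost} are nonnegative. Therefore,
\begin{equation}\label{eq:gap}
F(\bx,\bg_0)-\min_{\bx'\in\cX}F(\bx',\bg_0)\ge\frac{f(\bg_0)}8\Big(1-\frac1n\sum_{j=1}^n|t_j|\Big)\qquad\forall\bx\in\cX .
\end{equation}

\emph{Step 3: What the data reveal.} Draw the secrets independently and uniformly from $\cV$. Fix a rule and a block $j$, and evaluate $t_j$ at the output of the rule. The probability that $j$ belongs to the set $J$ of some observation is at most
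\[
n\cdot\frac18\int\frac{\lceil ng^2\rceil}n\,d\mu\le\frac{n\|g\|_\mu^2+1}8\le\frac14 .
\]
Now condition on the contexts, the types, the sets $J$, the randomization of the rule, and the secrets and masks of all other blocks. Together, these are independent of $\bv_j$. If $j$ lies in none of the sets $J$, the remaining data are $m\le n$ independent masks $A^1,\dots,A^m$ of $\bv_j$. The likelihood of a candidate $\bv$ is
\[
\prod_{i=1}^m\mathbb I(\bv\in A^i)\,K^{-(|A^i|-1)}(1-1/K)^{N-|A^i|} .
\]
The posterior of $\bv_j$ is thus uniform on $I=\bigcap_iA^i$, where $I=\cV$ if $m=0$. By~\eqref{eq:gram}, the posterior mean of $t_j^2$ is at most $1/|I|+1/K$. Moreover, $|I|-1$ is binomial with parameters $N-1$ and $K^{-m}$, so
\[
\EE\frac1{|I|}=\frac{1-(1-K^{-m})^N}{NK^{-m}}\le\frac1K .
\]
Altogether, $\EE\,t_j^2\le1/4+2/K\le5/16$, and so $\EE|t_j|\le3/5$. By~\eqref{eq:gap}, the expected suboptimality, averaged over the secrets, is at least $f(\bg_0)/20$. Some choice of secrets attains this average.
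\end{proof}

We can now combine the two propositions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:dual} with $\mathcal W=L^2(\mu)$ to the set of pairs $(f(\bg_0),g)$ such that $f\in\cF$, $g\in d\sqrt n\,\cF$ and $f\le g\le1$. The resulting $w$ satisfies the hypothesis of Proposition~\ref{prop:upper} with $\beta=\omega(\delta,d\sqrt n)-\delta\|w\|_\mu$. Hence $R_{n,d}(\cF)\le2\omega(\delta,d\sqrt n)+4\delta$. The constant pair $f=g=\delta$ shows that $\delta\le\omega(\delta,d\sqrt n)$, which gives the upper bound. The lower bound follows from Proposition~\ref{prop:lower} by taking the supremum over feasible pairs. Letting $d$ and then $M$ tend to infinity gives the last claim.
\end{proof}

\section{Optimality of Kernel Regression}\label{sec:nw}
The weights in the proof of Corollary~\ref{cor:additive} are signed, but on the span of $\mathcal I_r$ they act exactly like a probability measure. We next show that when the span of the model is dense, and $d$ is unrestricted, nonnegative kernels cannot be improved upon. Define the worst-case bias of $w$ by
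\[
B(w)=\sup_{f\in\cF}\big|f(\bg_0)-\langle f,w\rangle_\mu\big| .
\]

\begin{theorem}\label{thm:nw}
Let $\Gamma$ be compact, and let $\cF$ be a model of continuous functions whose span is dense in $C(\Gamma)$. Then the minimum $\Psi_n=\min_{w\ge0}\{B(w)+\|w\|_\mu/\sqrt n\}$ is attained, and
\[
\Psi_n/20\le R_n(\cF)\le2\Psi_n .
\]
With a minimizing $w$ and $\lambda=\|w\|_\mu/\sqrt n$, the solution of~\eqref{eq:nw} has expected suboptimality at most $40R_n(\cF)$ on every instance satisfying \ref{as1}--\ref{as3}.
\end{theorem}

The theorem covers Lipschitz, H\"older and analytic classes, as well as the models generated by the unit balls of Gaussian and Mat\'ern kernel spaces. It also rules out extrapolation in all of them. If $\bg_0$ lies outside the support of $\mu$, then some $f\in\cF$ is positive at $\bg_0$ and negative on the support, so $R_n(\cF)\ge f(\bg_0)/20$ for every $n$.

The upper bound is a weighted version of the stability argument of~\cite{be,ssss}. We state it for a general Lipschitz constant, which is needed in Section~\ref{sec:smooth}.

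\begin{lemma}\label{lem:stability}
Assume \ref{as1}--\ref{as3} with Lipschitz constant $L$ in place of $1$. If $w\ge0$ and $\lambda=L\delta\|w\|_\mu$, then the solution $\hat\bx$ of~\eqref{eq:nw} has expected suboptimality at most $2B(w)+2L\delta\|w\|_\mu$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
If $\|w\|_\mu=0$, then $B(w)=1$ and the claim is trivial. Otherwise, let $F_w(\bx)=\langle F(\bx,\cdot),w\rangle_\mu$, and let $\hat F_w$ be the weighted sample average in~\eqref{eq:nw}. Let $\hat\bx'$ be the solution after the first observation is replaced by an independent copy $(\bxi',\bg')$. Both objectives are $2\lambda$-strongly convex, so $\|\hat\bx-\hat\bx'\|\le L(w(\bg^1)+w(\bg'))/(2\lambda n)$. By exchangeability,
\[
\EE[F_w(\hat\bx)-\hat F_w(\hat\bx)]=\EE\big[w(\bg')\big(\ell(\hat\bx,\bxi')-\ell(\hat\bx',\bxi')\big)\big]\le\frac{L^2\|w\|_\mu^2}{\lambda n}=\lambda .
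\]
Optimality of $\hat\bx$ gives $\EE\,\hat F_w(\hat\bx)\le F_w(\bx^\star)+\lambda$. Finally, $|F_w-F(\cdot,\bg_0)|\le B(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nw}]
Let $\psi=\sup\{f(\bg_0):f\in\cF,\ \|f_+\|_\mu\le\delta\}$. Every $w\ge0$ satisfies $\psi\le B(w)+\delta\|w\|_\mu$. Lemma~\ref{lem:dual}, applied to the pairs $(f(\bg_0),f)$ with $f\in\cF$, and the symmetry of $\cF$ give a $w\ge0$ that satisfies the reverse inequality. Hence $\Psi_n=\psi$, and the minimum is attained. Lemma~\ref{lem:stability} bounds the suboptimality of~\eqref{eq:nw} by $2\Psi_n$.

For the lower bound, take $f\in\cF$ with $\|f_+\|_\mu\le\delta$, and let $\theta\in(0,1)$. By density, the span $\bigcup_MM\cF$ contains a function $g$ with $(1-\theta)f_+\le g\le(1-\theta)f_++\theta\delta$. The pair $((1-\theta)f,g)$ is feasible in~\eqref{eq:modulus} for some $M$. Letting $\theta\downarrow0$ gives $\omega(\delta,\infty)\ge\psi$, and Theorem~\ref{thm:main} completes the proof.
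\end{proof}

\section{Sample Complexity for Smooth Costs}\label{sec:smooth}
We now trace how the benefit of smoothness is lost as $d$ grows. In this section, $\mu$ is uniform on $\Gamma=[-1,1]^p$. The letters $c$ and $C$ denote positive constants that depend only on $p$, $\bg_0$ and, where it appears, $s$.

For a power series $f(\bg)=\sum_{\bm\alpha}a_{\bm\alpha}\bg^{\bm\alpha}$, define the submultiplicative norm $\|f\|_\cA=\sum_{\bm\alpha}|a_{\bm\alpha}|2^{|\bm\alpha|}$. Its unit ball $\cA$ is compact in $C(\Gamma)$ and is a model of analytic costs. For this model, the modulus depends only logarithmically on $M$, so the polynomial gap in Theorem~\ref{thm:main} affects only constants.

\begin{theorem}\label{thm:analytic}
Suppose that exactly $j$ coordinates of $\bg_0$ equal $\pm1$. For all $n,d\ge1$,
\[
c\,\Phi\le R_{n,d}(\cA)\le C\,\Phi,\qquad\text{where}\quad
\Phi=\min\left\{\sqrt{\frac{\log^{p+j}(2nd)}n},\;n^{-\frac2{p+j+4}}\right\}.
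\]
\end{theorem}

For small $\epsilon$, the sample complexity is therefore of exact order
\[
\epsilon^{-2}\min\big\{\log(d/\epsilon),\,\epsilon^{-1/2}\big\}^{p+j} .
\]
The logarithm of the decision dimension thus forms the base of the curse of dimensionality. At a vertex of the cube, once $\log d\ge\epsilon^{-1/2}$, the sample complexity is of order $\epsilon^{-p-2}$. This is the exponent that~\cite{whh} obtains from Lipschitz continuity alone.

For small $d$, we use the classical two-point bound (see~\cite{tsybakov}).

\begin{lemma}\label{lem:twopoint}
If $g\in\cF$ and $\|g\|_\mu\le\delta$, then $R_{n,d}(\cF)\ge g(\bg_0)/7$ for all $d\ge1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
Assume $g(\bg_0)>0$. Let $\cX=[-1,1]$ and $\ell(x,\xi)=x\xi$, where $\tilde\xi\in\{-1,1\}$ has conditional mean $g/2$ in one instance and $-g/2$ in the other. The Kullback-Leibler divergence between the two samples is at most $n\|g\|_\mu^2\le1$, so their total variation distance is at most $2^{-1/2}$ by Pinsker's inequality. The two suboptimalities are $g(\bg_0)(1\pm x)/2$. For any rule, their expectations average to at least $g(\bg_0)(1-2^{-1/2})/2\ge g(\bg_0)/7$.
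\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Let $k=p+j$, and assume that the coordinates of $\bg_0$ that equal $\pm1$ are the first $j$.

\emph{Upper bound.} Let $(f,g)$ be feasible in~\eqref{eq:modulus} with $M=d\sqrt n$. Set $h=n^{-1/(k+4)}$. Let $w$ be the normalized indicator of the set of points of $\Gamma$ that are within $ch^2$ of $\bg_0$ in the first $j$ coordinates and within $ch$ in the others. For small $c$, this box is centered at $\bg_0$ in the latter coordinates. Members of $\cA$ have uniformly bounded first and second derivatives, so Taylor's formula gives
\[
f(\bg_0)\le\langle f,w\rangle_\mu+Ch^2\le\langle g,w\rangle_\mu+Ch^2\le C\delta h^{-k/2}+Ch^2\le Cn^{-2/(k+4)} .
\]
Next, let $g_m$ be the power series of $g$ truncated at degree $m=\lceil\log_2(nd)\rceil$. Then $|g-g_m|\le M2^{-m}\le\delta$ and $\|g_m\|_\mu\le2\delta$. Expanding $g_m$ in products of Legendre polynomials $P_l$ and applying the Cauchy-Schwarz inequality, we obtain
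\[
g_m(\bg_0)^2\le4\delta^2\prod_{i=1}^p\sum_{l=0}^m(2l+1)P_l(\gamma_{0,i})^2\le C\delta^2(m+1)^k .
\]
Here we used $P_l(\pm1)^2=1$ and the bound $P_l(t)^2\le2/(\pi l\sqrt{1-t^2})$ for $|t|<1$ and $l\ge1$ \cite[Theorem~7.3.3]{szego}. Since $f(\bg_0)\le g_m(\bg_0)+\delta$, the two estimates give $\omega(\delta,d\sqrt n)\le C\Phi$, and Theorem~\ref{thm:main} applies.

\emph{Lower bound.} Let
\[
m=\left\lfloor\min\left\{\frac{\log(2nd)}{20p\log24},\;n^{1/(k+4)}\right\}\right\rfloor,\qquad\text{so that}\quad24^{mp}\le(2nd)^{1/20}.
\]
If $m=0$, then $\Phi\le C\delta$, and Lemma~\ref{lem:twopoint} with the constant $g=\delta$ suffices. Assume $m\ge1$, and define
\[
Q(\bg)=\frac1{4p}\Big[\sum_{i\le j}(1-\gamma_{0,i}\gamma_i)+\sum_{i>j}(\gamma_i-\gamma_{0,i})^2\Big],\qquad
\varphi=\frac1{m^2}\sum_{a,b=1}^mT_{|a-b|}(1-2Q),
\]
where $T_l$ is the Chebyshev polynomial of degree $l$. We have $0\le Q\le1$, $\|Q\|_\cA\le9/4$ and $\mu(Q\le t)\le Ct^{k/2}$. Writing $Q=\sin^2\theta$ shows that $\varphi$ is the Fej\'er kernel
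\[
\varphi=\frac1{m^2}\sum_{a,b=1}^m\cos(2(a-b)\theta)=\frac{\sin^2m\theta}{m^2\sin^2\theta}.
\]
Since $|\sin l\theta|\le l|\sin\theta|$, it follows that $(1-2m^2Q)_+\le\varphi\le\min\{1,(m^2Q)^{-1}\}$. The recursion $T_{l+1}(z)=2zT_l(z)-T_{l-1}(z)$ gives $\|\varphi\|_\cA\le12^m$.

For a small constant $c_0\le1/4$, set
\[
a_0=c_0\,\delta\,m^{k/2},\qquad f=a_0(1-2pm^2Q),\qquad g=a_0\varphi^p .
\]
The choice of $m$ ensures that $a_0\ge c\Phi$ and $a_0m^2\le c_0$. Hence $f\in\cA$ when $c_0$ is small, and Bernoulli's inequality gives $f\le g\le1$. Summing over dyadic ranges of $m^2Q$ and using $k/2<2p$, we get $\int\varphi^{2p}d\mu\le Cm^{-k}$. Thus $\|g\|_\mu\le\delta$ when $c_0$ is small. Also, $f(\bg_0)=g(\bg_0)=a_0$ and $\|g\|_\cA\le a_012^{mp}$.

If $d\ge2^{32}n^4$, let $M=d^{1/10}$. Then $d\ge2^{16}n^2M^5$ and $\|g\|_\cA\le(2nd)^{1/20}\le M$, so Theorem~\ref{thm:main} gives $R_{n,d}(\cA)\ge a_0/20$. Otherwise, $(2nd)^{1/20}\le4\sqrt n$, and so $\|g\|_\cA\le c_0\delta\,24^{mp}\le1$. In this case, Lemma~\ref{lem:twopoint} gives $R_{n,d}(\cA)\ge a_0/7$.
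\end{proof}

For costs with finitely many derivatives, the modulus grows polynomially in $M$, and Theorem~\ref{thm:main} leaves a wider gap. A second construction narrows it when the loss may have a large Lipschitz constant, as it may in~\cite{whh}. Let $\mathcal C^s$ be the uniform closure of the set of smooth functions on $\Gamma$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$ in absolute value.

\begin{theorem}\label{thm:holder}
Let $s\ge3$ be an integer, $\bg_0=\bm0$ and $0<\epsilon\le c$. Replace the Lipschitz constant in~\ref{as2} by $L\ge\epsilon^{-s/4}$. For every $d\ge1$, the least sample size $n^\star$ with $R_{n^\star,d}(\mathcal C^s)\le\epsilon$ satisfies
\[
c\,\epsilon^{s-2}\Lambda\le n^\star\le C\,L^2\epsilon^{-2}\Lambda,\qquad\text{where}\quad\Lambda=\min\big\{\epsilon^{-p/2},\;d\,\epsilon^{-p/s}\big\}.
\]
\end{theorem}

For $L=\epsilon^{-s/4}$, the two bounds differ by a factor $O(\epsilon^{-3s/2})$, whose exponent does not depend on $p$. Up to this factor, one of two methods is always optimal: regularized Nadaraya-Watson regression, or a higher-order kernel combined with a covering of $\cX$.

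\begin{proof}[Proof of Theorem~\ref{thm:holder}]
\emph{Upper bound.} The normalized spherical kernel of radius $h=c\sqrt\epsilon$ has $B(w)\le Ch^2$ and $\|w\|_\mu^2\le Ch^{-p}$. Lemma~\ref{lem:stability} then gives $n^\star\le CL^2\epsilon^{-2-p/2}$.

For the other term, we follow the covering argument of~\cite{whh}. Let $h=c\epsilon^{1/s}$ and $w(\bg)=(2/h)^p\prod_i\kappa(\gamma_i/h)$. Here $\kappa$ is bounded and supported on $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,s-1$. Then $B(w)\le Ch^s$, and both $|w|$ and $\|w\|_\mu^2$ are at most $Ch^{-p}$. Minimize the weighted sample average over an $\epsilon/(4L)$-net of $\cX$ with at most $(CL/\epsilon)^d$ points. By Bernstein's inequality and a union bound, the expected maximal deviation of this average from its mean over the net is at most $C(\sqrt z+z)$, where $z=d\log(L/\epsilon)/(nh^p)$. Hence $n^\star\le Cd\log(L/\epsilon)\,\epsilon^{-2-p/s}$. Finally, $\log(L/\epsilon)\le CL^2$.

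\emph{Lower bound.} Fix a smooth function $\chi:\RR^p\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. For a small constant $c_0$, let $\alpha=8\epsilon/c_0$, $h=\alpha^{1/2}$, $\rho=\alpha^{1/s}$ and $K=\lceil\alpha^{1-s/2}\rceil$. For small $\epsilon$, we have $h\le\rho\le1$ and $K\ge8$. Define
\[
b(\bg)=c_0\|\bg\|^2,\qquad f(\bg)=8\epsilon\,\chi(\bg/\rho),\qquad g(\bg)=8\epsilon\,\chi(\bg/h),
\]
and choose $c_0$, independently of $\epsilon$, so that $b$, $f$ and $g/K$ belong to $\frac14\mathcal C^s$. We have $f=g$ where $\|\bg\|\le h$, and $f\le b$ elsewhere. Hence $0\le b-f+g\le1$.

Since $\|f\|_\mu^2\le C\epsilon^{2+p/s}$ and $f(\bm0)>7\epsilon$, Lemma~\ref{lem:twopoint} gives $n^\star\ge c\epsilon^{-2-p/s}$. This proves the claim when $d<48K^2$, because then $d\epsilon^{s-2}\le C$. Otherwise, take $\cV$ from Lemma~\ref{lem:pool} with $D=\lfloor d/(6K^2)\rfloor\ge8$. Let $\cX$ be the convex hull of $\cV$, and set $\phi_{\bu}(\bx)=(\bu^\top\bx-2/K)_+$ for $\bu\in\cV$. If $\bx=\sum_{\bu}\pi_{\bu}\bu$ is a convex combination, then
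\begin{equation}\label{eq:hull}
0\le\bu^\top\bx\le\pi_{\bu}+1/K .
\end{equation}
Thus $\sum_{\bu}\phi_{\bu}\le1$ on $\cX$, and at most $K$ terms of this sum are nonzero at any point. For any $A\subseteq\cV$, the function $\sum_{\bu\in A}\phi_{\bu}$ is therefore the maximum of $\sum_{\bu\in I}(\bu^\top\bx-2/K)$ over $I\subseteq A$ with $|I|\le K$. It is convex and $\sqrt{2K}$-Lipschitz, since $\|\sum_{\bu\in I}\bu\|^2\le2K$.

Given a secret $\bv\in\cV$ and a context $\bg$, draw $A\subseteq\cV$ by including the elements independently, $\bv$ with probability $(b-f+g)(\bg)$ and every other element with probability $b(\bg)$. The observation is $\bxi=(A,g(\bg)\bv)$, and the loss is $\sum_{\bu\in A}\phi_{\bu}(\bx)-g(\bg)\bv^\top\bx$. This loss takes values in $[-1,1]$, and its Lipschitz constant is at most $\sqrt{2K}+1\le\epsilon^{-s/4}$ for small $\epsilon$. Its conditional expectation is
\[
F(\bx,\cdot)=b\sum_{\bu\in\cV}\phi_{\bu}(\bx)-f\,\phi_{\bv}(\bx)-g\,\big(\bv^\top\bx-\phi_{\bv}(\bx)\big),
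\]
which belongs to $\mathcal C^s$ because $0\le\bv^\top\bx-\phi_{\bv}(\bx)\le2/K$. At the target context, $F(\bx,\bm0)=-8\epsilon\,\bv^\top\bx$, so the suboptimality of $\bx$ is $8\epsilon(1-\bv^\top\bx)$.

Let $\bv$ be uniform on $\cV$. Given the output $\hat\bx$ of a rule, draw $\hat\bu\in\cV$ according to weights $\pi$ that represent $\hat\bx$. By~\eqref{eq:hull}, $\EE\,\bv^\top\hat\bx\le\PP(\hat\bu=\bv)+1/K$. The probability that some observed context has norm at most $2h$ is at most $n(2h)^p$. Condition on contexts for which this does not happen, so that $g$ vanishes at all of them. Compare the distribution of each set $A$ with the one that includes every element with probability $b$. The Kullback-Leibler divergence is at most $f^2/(b(1-b))$. This is at most one, and it is zero when $\|\bg\|>2\rho$. The conditional mutual information between $\bv$ and the data is thus at most the number of contexts of norm at most $2\rho$, whose mean is at most $n(2\rho)^p$. Fano's inequality~\cite{tsybakov} now gives
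\[
\EE\,\bv^\top\hat\bx\le n(2h)^p+\frac{n(2\rho)^p+\log2}{D\log2}+\frac1K .
\]
If $n\le\min\{(2h)^{-p}/8,\;D(2\rho)^{-p}/12\}$, the right-hand side is at most $1/2$, and the expected suboptimality is at least $4\epsilon$. Since $D\ge cd\epsilon^{s-2}$, the claim follows.
\end{proof}

\section{Concluding Remarks}
For convex Lipschitz losses, we have reduced the question of which convex symmetric models improve the sample complexity to the evaluation of the modulus~\eqref{eq:modulus}. When the decision dimension is unrestricted, exact linear restrictions such as additivity can remove the curse of dimensionality. A model with a dense span helps only to the extent that a nonnegative kernel can exploit it.

The results have several limitations. The hard instances use piecewise linear losses with very many pieces, and particular losses may be easier. The upper bounds use the covariate distribution and the model, and they hold in expectation at one context. For finite $d$, the two values of $M$ in Theorem~\ref{thm:main} differ polynomially. This is harmless for analytic costs, but the exact sample complexity under $\mathcal C^s$ remains open. It would also be useful to find the corresponding characterization for the suboptimality averaged over contexts.

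\end{document}
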